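\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\average}{average}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gamlow}{\gamma_{\rm low}}
\newcommand{\smax}{\sigma_{\rm max}}
\newcommand{\savr}{\sigma_{\rm avr}}

\title{Dimension-free complexity of two ``divergent series''\\ scalings on convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{maxgi} and \emph{avrgi} algorithms of Gratton, Jerad and Toint divide each gradient component by $(k+1)^\mu$ and by a running maximum or mean of its magnitude. We ask whether they share the dimension-free complexity of the subgradient method on convex Lipschitz problems. Let $\kappa$ be the ratio of the bound on the gradient components to the floor of the scaling. We prove that the worst-case average error of \emph{maxgi} is $k^{-\sigma+o(1)}$, where
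\[
\sigma=\min\Big[\,\mu-\frac2\pi\arccos\frac1{\sqrt\kappa},\ (1-\mu)\frac{2\sqrt\kappa}{1+\kappa}\,\Big].
\]
In particular, if $\mu=\frac12$ and $\kappa>2$, the error can grow polynomially even with exact gradients. In contrast, \emph{avrgi} has a dimension-free polynomial rate of convergence for all $\mu$ and $\kappa$.
\end{abstract}

\section{Introduction}

The error of the subgradient method on a convex function is bounded in terms of a Lipschitz constant and of the initial distance to a minimizer. The bound does not involve the number of variables, and requires neither projections nor bounded level sets. Much less is known in this setting when each variable has its own adaptive stepsize, although such stepsizes are mostly used in very high dimension.

Gratton, Jerad and Toint \cite{GJT} proposed two componentwise rules, \emph{maxgi} and \emph{avrgi}, and analyzed them for smooth nonconvex problems with bounded noisy gradients. Both rules produce stepsizes within a constant factor of $(k+1)^{-\mu}$. The authors point out the resemblance to the divergent-series subgradient method and recall its $\mathcal{O}(1/\sqrt k)$ rate \cite{Beck}. They also note that the adaptive factor is monotone for \emph{maxgi} but not for \emph{avrgi}. These remarks suggest a question: \emph{do the two algorithms inherit the complexity of the subgradient method on convex problems?} One may expect that the monotone rule does, since it modifies each adaptive factor a bounded number of times. We show that it does not, and determine the exact loss in the exponent.

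\subsection{Related work}

The standard convex analyses of Adagrad \cite{DHS} and of AMSGrad \cite{RKK,AMMC}, which also uses a running maximum, rely on a bound on the iterates. For online mirror descent with decreasing stepsizes, such a bound cannot be dispensed with \cite{OP}, but the examples use losses that change at each iteration. Without it, the usual tool is variable metric quasi-Fej\'er monotonicity \cite{CV}. It yields convergence of Adagrad for smooth convex functions and exact gradients in \cite{TP}, where noise and nonsmoothness are left as extensions. Further results on Adagrad for convex problems can be found in \cite{LNEN,BL,OW}. Slow convergence of a running-maximum method is established in \cite{YLFH}, where unbounded noise makes the stepsizes too small. That mechanism is absent here. We are not aware of earlier sharp dimension-free rates for unprojected componentwise running-maximum methods on convex problems.

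Our proofs borrow several ideas. Comparing an iterate with earlier ones is a device of last-iterate analysis \cite{SZ}. Weighting these comparisons by a convolution kernel is the multiplier technique of Zames and Falb \cite{ZF}, used in optimization in \cite{LRP}. We estimate the correlation between past and future by approximation with analytic functions, as do Helson and Szeg\H{o} \cite{HS}. Maxima of affine functions that bring in one variable per iteration appear in \cite{HLPR}, and oracles whose mean is carried by rare outputs in \cite{ACD}.

\subsection{Our contributions}

\begin{enumerate}
\item We prove dimension-free upper bounds for \emph{maxgi} and \emph{avrgi} with noisy subgradients, with no assumption on the iterates or the level sets. The first bound holds for all nondecreasing adaptive factors with a bounded range.
\item We show that the exponent for \emph{maxgi} is sharp for every $\mu\in(0,1)$. In the examples, each adaptive factor changes at most once.
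\item We deduce that the best value of $\mu$ for \emph{maxgi} is larger than $\frac12$, and that \emph{avrgi} has a strictly better exponent for every smaller $\mu$.
\end{enumerate}

Section~\ref{s:frame} recalls the algorithms. Upper bounds are derived in Section~\ref{s:upper} and lower bounds in Section~\ref{s:lower}. Section~\ref{s:concl} concludes, and four technical lemmas are proved in the Appendix.

\section{The algorithmic framework for convex functions}\label{s:frame}

We consider the problem $\min_{x\in\R^n}F(x)$. We write $\|\cdot\|$ for the Euclidean norm and $\E_k$ for the expectation conditioned on $g_0,\dots,g_{k-1}$. The algorithms of \cite[Section~4]{GJT} are as follows.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: The ``divergent series'' {\sf ASGRAD} algorithms}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, $\mu\in(0,1)$, $\varsigma>0$, $\alpha>1$ and $\gamlow\in(0,1]$. Set $\xi_{i,-1}=\varsigma$ for all $i$, and $k=0$.
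\item[Step 1: Scaling.] Obtain a noisy subgradient $g_k$ at $x_k$. For each $i$, set
\begin{align*}
\textit{maxgi:}\quad&\xi_{i,k}=|g_{i,k}|\ \text{ if }|g_{i,k}|\ge\alpha\xi_{i,k-1},\qquad \xi_{i,k}=\xi_{i,k-1}\ \text{ otherwise;}\\
\textit{avrgi:}\quad&\xi_{i,k}=\max\Big[\varsigma,\ \frac1{k+1}\sum_{j=0}^k|g_{i,j}|\Big].
\end{align*}
\item[Step 2: New iterate.] For some $\gamma_k\in[\gamlow,1]$, set
\[
x_{i,k+1}=x_{i,k}-\frac{\gamma_k\,g_{i,k}}{\xi_{i,k}(k+1)^\mu}.
\]
Increase $k$ by one and go to Step~1.
\end{description}}}
\end{center}

\begin{assumption}\label{A1}
$F$ is convex and Lipschitz continuous with constant $M$.
\end{assumption}
\begin{assumption}\label{A2}
$F$ attains its minimum $F_*$ at a point $x_*$ with $\|x_0-x_*\|\le R$.
\end{assumption}
\begin{assumption}\label{A3}
For all $k$, $G_k=\E_k[g_k]$ belongs to $\partial F(x_k)$, and $\gamma_k$ is determined by $g_0,\dots,g_{k-1}$. Moreover, $\|g_k\|_\infty\le\kappa_g$ and $\|g_k\|\le M$ for every realization.
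\end{assumption}

The last assumption is that of \cite{GJT}, with subgradients in place of gradients and with a Euclidean bound added. Some bound of this kind is needed for a dimension-free rate even for the subgradient method. We suppose that $\kappa_g>\varsigma$ and define
\begin{equation}\label{constants}
\kappa=\frac{\kappa_g}{\varsigma},\qquad
\theta=\frac2\pi\arccos\frac1{\sqrt\kappa},\qquad
\chi=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}
Then $\theta,\chi\in(0,1)$, and $\xi_{i,k}/\varsigma\in[1,\kappa]$ for both rules. The exponents of interest are
\begin{equation}\label{exponents}
\smax=\min[\,\mu-\theta,\ (1-\mu)\chi\,]
\quad\text{and}\quad
\savr=\min[\,\mu,\ (1-\mu)\chi\,].
\end{equation}
Note that $\smax$ may be negative.

\section{Dimension-free upper bounds}\label{s:upper}

The classical analysis uses the subgradient inequality between $x_k$ and $x_*$. We also use the inequalities between $x_k$ and all earlier iterates. We weight them so that the resulting quadratic form has the right sign in each coordinate separately, whatever the evolution of that coordinate's scaling. Nothing is then lost when summing over the coordinates.

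To define the weights, fix
\begin{equation}\label{rhonu}
0<\rho<\frac1{\sqrt\kappa},\qquad 0<\nu<\frac{2\rho}{1+\rho^2},
\end{equation}
and set
\begin{equation}\label{abA}
b=\frac{1-\nu}2,\qquad a=b\,\frac{1+\rho}{1-\rho},\qquad A=\frac{b}{a^2-b^2}=\frac{(1-\rho)^2}{2\rho(1-\nu)}.
\end{equation}
The upper bound on $\nu$ in \eqref{rhonu} says that $A\nu<1$. For $\beta\in(0,1]$, $h\in(0,1)$ and $\tau>0$, let
\begin{equation}\label{kernel}
p(\tau)=\frac{\tau^{\beta-1}e^{-(1/h-b)\tau}}{\Gamma(\beta)h^\beta},
\qquad K(\tau)=e^{-b\tau}\big(1+Ap(\tau)\big),
\end{equation}
and let both functions vanish for $\tau\le0$. The function $p$ is decreasing on $(0,\infty)$. The property we need, for a weight $\zeta:\R\to[1,\kappa]$, is that
\begin{equation}\label{positive}
\int_\R\zeta(t)\,u(t)\,(K*u)(t)\,dt\ge0\quad\text{for all real }u\in L^2(\R).
\end{equation}

\begin{lemma}\label{l:mono}
Let $\beta=\frac2\pi\arcsin\rho$. For all sufficiently small $h$, \eqref{positive} holds for every nondecreasing $\zeta:\R\to[1,\kappa]$.
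\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{a:mono}.

\medskip
The singularity of $p$ at the origin absorbs the jumps of $\zeta$. It is not needed when $\zeta$ varies slowly.

\begin{lemma}\label{l:slow}
Let $\beta=1$ and $\ell>0$. For all sufficiently small $h$, \eqref{positive} holds for every $\zeta:\R\to[1,\kappa]$ with Lipschitz constant at most $\ell$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{a:slow}.

\begin{theorem}\label{t:upper}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let $\sigma<\smax$ if maxgi is used, and $\sigma<\savr$ if avrgi is used. Then, for all $k\ge0$,
\begin{equation}\label{upper}
\E\Big[\average_{j\in\{0,\dots,k\}}F(x_j)-F_*\Big]\le\frac{C}{(k+1)^\sigma},
\end{equation}
where $C$ depends only on $\sigma,\mu,\varsigma,\gamlow,\kappa_g,M$ and $R$.
\end{theorem}

\begin{proof}
We may assume that $x_*=0$ and $F_*=0$. Fix $\rho$ and $\nu$ as in \eqref{rhonu}. Below, $C$ and the constants implied by $\asymp$ are deterministic and independent of $n$, $j$, $k$ and $F$.

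We first interpolate the iterates in logarithmic time. Let
\[
\eta_j=\frac{\gamma_j}{\varsigma(j+1)^\mu},\qquad
t_j=\log\Big(1+\sum_{l<j}\eta_l\Big),\qquad
\delta_j=t_{j+1}-t_j,\qquad I_j=[t_j,t_{j+1}).
\]
For $t\in I_j$, we have
\begin{equation}\label{orders}
e^t\asymp(j+1)^{1-\mu},\qquad\delta_j\asymp(j+1)^{-1},\qquad\eta_j\asymp e^t\delta_j.
\end{equation}
Define $x(t)=0$ for $t\le-1$, $x(t)=(1+t)x_0$ on $[-1,0]$, and
\[
x(t)=x_j+\frac{e^t-e^{t_j}}{\eta_j}(x_{j+1}-x_j)\quad\text{on }I_j.
\]
Let $\phi(t)=F(x(t))\ge0$. For $t\in I_j$ and almost all $t'\le t$,
\begin{equation}\label{speed}
\|x(t)-x_j\|\le M\eta_j,\qquad\|x(t)\|\le Ce^t,\qquad\|x'(t')\|\le Ce^t.
\end{equation}

For \emph{maxgi}, let $\zeta_i=\xi_{i,j}/\varsigma$ on $I_j$, which is nondecreasing. For \emph{avrgi}, let $\zeta_i$ interpolate linearly the values $\xi_{i,j}/\varsigma$ at the points $t_j$. In this case $|\xi_{i,j+1}-\xi_{i,j}|\le\kappa_g/(j+2)$, so that \eqref{orders} provides a deterministic Lipschitz constant $\ell$ for $\zeta_i$. In both cases, set $\zeta_i(t)=\zeta_i(0)$ for $t<0$ and $Z(t)={\rm diag}(\zeta_i(t))$. Then
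\begin{equation}\label{ode}
Z(t)x'(t)=-e^t\big(g_j+r(t)\big)\quad\text{with}\quad\|r(t)\|\le C\delta_j\quad\text{on }I_j.
\end{equation}
Take $\beta$ and $h$ from Lemma~\ref{l:mono} for \emph{maxgi} and from Lemma~\ref{l:slow} for \emph{avrgi}. Since $A\nu<1$, we may choose $h$ so small that, in addition,
\begin{equation}\label{lambda}
\lambda:=A\nu\int_0^\infty e^{\nu\tau}p(\tau)\,d\tau=A\nu\big(1-h(b+\nu)\big)^{-\beta}<1.
\end{equation}

For a locally Lipschitz $f$ vanishing on $(-\infty,-1]$, define $Df=p*f'$. Integration by parts gives
\begin{equation}\label{D}
Df(t)=\int_0^\infty\big(f(t)-f(t-\tau)\big)\,|p'(\tau)|\,d\tau.
\end{equation}
Let $T=t_{k+1}$, and let $u(t)=e^{-bt}x'(t)$ for $t\le T$ and $u(t)=0$ for $t>T$. Then $K*u=e^{-bt}(x+A\,Dx)$ for $t\le T$. We apply \eqref{positive} to each component of $u$, for each realization, and sum. The interval $[-1,0]$ contributes at most $C$. Using \eqref{ode} and $1-2b=\nu$, we obtain
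\begin{equation}\label{pathwise}
\sum_{j=0}^k\int_{I_j}e^{\nu t}\big(g_j+r(t)\big)^T\big(x(t)+A\,Dx(t)\big)\,dt\le C.
\end{equation}

We now bound the integrand from below for $t\in I_j$. Convexity and \eqref{speed} give, for every $y$,
\begin{equation}\label{subgrad}
g_j^T\big(x(t)-y\big)\ge\phi(t)-F(y)+(g_j-G_j)^T(x_j-y)-2M^2\eta_j.
\end{equation}
We use this for $y=0$ and for $y=x(t-\tau)$ with $\tau>\delta_j$. For $\tau\le\delta_j$, we use instead
\[
g_j^T\big(x(t)-x(t-\tau)\big)\ge\phi(t)-\phi(t-\tau)-Ce^t\tau,
\]
which follows from \eqref{speed} and Lipschitz continuity. By \eqref{orders}, the last term is in both cases at most $Ce^t\min[\tau,\delta_j]$ in magnitude, and
\[
\int_0^\infty\min[\tau,\delta_j]\,|p'(\tau)|\,d\tau=\int_0^{\delta_j}p(\tau)\,d\tau\le C\delta_j^\beta.
\]
Moreover, $|r^T(x+A\,Dx)|\le Ce^t\delta_j\le Ce^t\delta_j^\beta$. The terms involving $g_j-G_j$ add up to $(g_j-G_j)^Tz_j$, where
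\[
z_j=\int_{I_j}e^{\nu t}\Big[x_j+A\int_{\delta_j}^\infty\big(x_j-x(t-\tau)\big)|p'(\tau)|\,d\tau\Big]dt.
\]
Here $t-\tau\le t_j$, so that $z_j$ is bounded and determined by $g_0,\dots,g_{j-1}$. These terms therefore have zero expectation. Thus \eqref{D}, \eqref{pathwise} and \eqref{orders} yield
\begin{equation}\label{expect}
\E\int_0^Te^{\nu t}\big(\phi+A\,D\phi\big)\,dt\le CB_k,
\quad\text{where}\quad
B_k=\sum_{j=0}^k(j+1)^{\nu(1-\mu)-\mu-\beta}\ge1.
\end{equation}

Since $D\phi=(p*\phi)'$, $\phi\ge0$, and $\phi\le MR$ on $[-1,0]$, another integration by parts and \eqref{lambda} show that
\[
A\int_0^Te^{\nu t}D\phi\,dt\ge-A(p*\phi)(0)-A\nu\int_0^Te^{\nu t}(p*\phi)\,dt\ge-C-\lambda\int_0^Te^{\nu t}\phi\,dt.
\]
Hence $\E\int_0^Te^{\nu t}\phi\,dt\le CB_k$. As $F(x_j)\le\phi(t)+M^2\eta_j$ on $I_j$, we deduce that
\[
\sum_{j=0}^k(j+1)^{\nu(1-\mu)-1}\,\E[F(x_j)]\le CB_k.
\]
The weights on the left decrease with $j$, and therefore
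\[
\E\Big[\average_{j\in\{0,\dots,k\}}F(x_j)\Big]\le\frac{CB_k}{(k+1)^{\nu(1-\mu)}}
\le\frac{C\big(1+\log(k+1)\big)}{(k+1)^{\min[\mu-1+\beta,\ \nu(1-\mu)]}}.
\]
By taking $\rho$ close to $1/\sqrt\kappa$, we can make $\nu$ arbitrarily close to $\chi$ and, for \emph{maxgi}, $1-\beta$ arbitrarily close to $\theta$. For \emph{avrgi}, $\beta=1$. This gives \eqref{upper}.
\end{proof}

For \emph{maxgi}, the proof only uses that $\xi_{i,k}/\varsigma$ is nondecreasing in $k$ and lies in $[1,\kappa]$. The factors may depend on $g_k$ in any way. The bound therefore also covers AMSGrad without momentum, when its running maximum is initialized at $\varsigma^2$.

\section{Two classes of worst-case examples for \emph{maxgi}}\label{s:lower}

If $\kappa<\alpha$, no scaling ever changes and \emph{maxgi} is the subgradient method. We thus assume that $\kappa\ge\alpha$, and give one family of examples for each term of $\smax$. Both use $\gamma_k=1$.

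In the first, the $i$-th gradient component is small and negative before iteration $i$, equals $\kappa_g$ at that iteration, and is small and positive afterwards. Its profile is chosen so that \emph{every} earlier step is an ascent direction for the current gradient.

\begin{lemma}\label{l:profile}
Let $0<\vartheta<\theta$. There exist $c>0$ and an integer $N$ with the following property. For every $m\ge1$, there is a sequence $(a_t)_{t\in\Z}$, vanishing for $|t|>Nm$, such that $a_0=\kappa$, $\sum_{t\ne0}a_t^2\le1$ and
\begin{equation}\label{corr}
\sum_ta_tv_{t-l}\le-c\,l^{\vartheta-1}\ \ (1\le l\le m),\qquad
\sum_ta_tv_{t+l}\ge c\,(l+1)^{\vartheta-1}\ \ (0\le l\le m),
\end{equation}
where $v_t=a_t$ for $t<0$ and $v_t=a_t/\kappa$ for $t\ge0$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{a:profile}.

\begin{theorem}\label{t:low1}
Suppose that $\kappa\ge\alpha$ and $0<\vartheta<\theta$. There is a $\lambda>0$ such that, for every $\bar k\ge1$, some problem in dimension $\mathcal{O}(\bar k)$ satisfies Assumptions~\ref{A1}--\ref{A3} with $M=2\kappa_g$, $R=2\sqrt\kappa$ and exact subgradients, and the iterates of maxgi satisfy
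\[
F(x_k)-F_*=\lambda(k+1)^{\vartheta-\mu}\qquad(0\le k\le\bar k).
\]
Moreover, $F$ is affine in a neighbourhood of each of these iterates.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:profile} with $m=\bar k+1$, and index the variables by $-Nm-1\le i\le Nm+m$. For $-1\le k\le\bar k$, define
\[
(g_{i,k},d_{i,k})=
\begin{cases}
(\varsigma a_{k-i},\ v_{k-i})&\text{if }i\ge0,\\
(\varsigma a_{k-i}/\sqrt\kappa,\ \sqrt\kappa\,v_{k-i})&\text{if }i<0.
\end{cases}
\]
Then $\|g_k\|_\infty\le\kappa_g$, $\|g_k\|\le2\kappa_g$, $\|d_{-1}\|^2\le\kappa+1$ and
\begin{equation}\label{gd}
g_k^Td_l=\varsigma\sum_ta_tv_{t+l-k}.
\end{equation}
Suppose that \emph{maxgi} receives $g_0,\dots,g_{\bar k}$. We have $g_{k,k}=\kappa_g\ge\alpha\varsigma$, while $|g_{i,k}|\le\varsigma$ for $i\ne k$. Hence $\xi_{i,k}=\kappa_g$ if $0\le i\le k$, and $\xi_{i,k}=\varsigma$ otherwise. It follows that $x_{k+1}=x_k-\eta_kd_k$, where now $\eta_k=(k+1)^{-\mu}$. We extend this relation to $k=-1$ by setting $\eta_{-1}=1$ and $x_{-1}=x_0+d_{-1}$.

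Let $\lambda=c\varsigma/2$, $F_{-1}=0$, and $F_k=\lambda(k+1)^{\vartheta-\mu}$ for $k\ge0$. We claim that
\begin{equation}\label{interp}
g_k^T(x_j-x_k)<F_j-F_k\qquad(0\le k\le\bar k,\ \ -1\le j\le\bar k,\ \ j\ne k).
\end{equation}
If $j<k$, then \eqref{corr} and \eqref{gd} give
\[
g_k^T(x_j-x_k)=\sum_{l=j}^{k-1}\eta_l\,g_k^Td_l\le-2\lambda(k-j)(k+1)^{\vartheta-\mu-1}=-2\,\frac{k-j}{k+1}\,F_k.
\]
This implies \eqref{interp}, because $\vartheta-\mu<1$ ensures that $F_j\ge\frac{j+1}{k+1}F_k$. If $j>k$, then
\[
g_k^T(x_j-x_k)=-\sum_{l=k}^{j-1}\eta_l\,g_k^Td_l\le-2\lambda\sum_{l=k}^{j-1}(l+1)^{\vartheta-\mu-1}.
\]
This implies \eqref{interp}, because $|F_{l+1}-F_l|\le\lambda(l+1)^{\vartheta-\mu-1}$ by the mean value theorem.

Now define
\[
F(x)=\max\Big[0,\ \max_{0\le k\le\bar k}\big(F_k+g_k^T(x-x_k)\big)\Big].
\]
By \eqref{interp}, $F$ vanishes near $x_{-1}$, which is thus a minimizer, and $F$ coincides with its $k$-th affine piece near $x_k$. By induction, \emph{maxgi} applied to $F$ does receive $g_0,\dots,g_{\bar k}$.
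\end{proof}

Convolving $F$ with a symmetric mollifier of small support changes neither these iterates nor the errors. The objective may thus be taken smooth, as in \cite{GJT}, although the Lipschitz constant of its gradient then depends on $\bar k$.

In the second family, the scalings change at geometrically spaced iterations. The objective decreases, but the iterates move away from the minimizer, which slows the decrease. Let $W_m$ be the diagonal matrix with entries $\kappa$ for the indices $i\le m$ and $1$ for $i>m$.

\begin{lemma}\label{l:spiral}
Let $\nu>\chi$. There exist $\varrho\in(0,1)$, $q>1$ and $c>0$, with $\varrho\ge(q^2/\varrho)^{-\nu}$, such that the following holds. For every $\bar m\ge0$, there are vectors $y_0,\dots,y_{\bar m+1}$, with components indexed by $0,\dots,\bar m+1$, such that $\|y_j\|=q^j$ and
\begin{equation}\label{spiral}
(y_m-y_{m+1})^TW_m\,y_j\le c\,q^{2m}\varrho^{\,j-m}\qquad(0\le m\le\bar m,\ \ 0\le j\le\bar m+1),
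\end{equation}
with equality for $j=m$ and $j=m+1$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{a:spiral}.

\begin{theorem}\label{t:low2}
Suppose that $\kappa\ge\alpha$ and $\nu>\chi$. There is a $\lambda>0$ such that, for every $\bar k\ge2$, some problem in dimension $\mathcal{O}(\log\bar k)$ satisfies Assumptions~\ref{A1}--\ref{A3} with $M=2\kappa_g$ and $R=\sqrt2$, and, with probability at least $\frac12$, the iterates of maxgi satisfy
\[
F(x_k)-F_*\ge\lambda(k+1)^{-(1-\mu)\nu}\qquad(0\le k\le\bar k).
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{l:spiral}. For $\epsilon>0$ to be chosen, let
\[
T_m=\frac{(q^2/\varrho)^m}{\epsilon},\qquad
n_m=\frac{W_m(y_m-y_{m+1})}{T_m},\qquad
f(y)=\max\Big[0,\max_{0\le m\le\bar m}n_m^Ty\Big].
\]
By \eqref{spiral}, $n_m^Ty_j\le\epsilon c\varrho^{\,j}$, with equality for $j\in\{m,m+1\}$. The $m$-th piece is therefore active on the whole segment $[y_m,y_{m+1}]$, where $f\ge\epsilon c\varrho^{\,m+1}$.

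We duplicate the variables. For $x=(x',x'')$, let $y=(x'+x'')/2$ and $F(x)=2f(y)$, and take $x_0=(y_0,y_0)$. The origin is a minimizer, and $H_m=(n_m,n_m)$ is a subgradient of $F$ whenever $y\in[y_m,y_{m+1}]$. Let $\pi_m=\|H_m\|/\kappa_g$. Since $\|n_m\|\le2\epsilon\kappa q(\varrho/q)^m$, we can fix $\epsilon$, independently of $\bar m$, so that $\|H_m\|\le\varsigma$ for all $m$ and $\sum_m\pi_m\le\frac14$.

The planned run consists of phases $m=0,1,\dots$, where phase $m$ starts at $y=y_m$.
\begin{itemize}
\item At its first iteration, $g_k=\pm\kappa_g(e_m,-e_m)$, where $e_m$ is the $m$-th coordinate vector and the sign is uniformly random. This raises the factors of both copies of variable $m$ to $\kappa_g$ and leaves $y$ unchanged.
\item At the following iterations, $g_k=H_m$. No factor changes, and $y$ moves by the vector $-W_m^{-1}n_m/(\varsigma(k+1)^\mu)$, along the segment $[y_m,y_{m+1}]$.
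\item When such a step would reach or pass $y_{m+1}$, we take instead $g_k=sH_m$, with $s\in(0,1]$ chosen to land on $y_{m+1}$. This ends the phase.
\end{itemize}
The oracle returns the planned vector, with two exceptions per phase. At the first iteration, it returns $H_m/\pi_m$ with probability $\pi_m$. At the last, it returns $(s+(1-s)/\pi_m)H_m$ with probability $\pi_m$. In each case the conditional mean is $H_m$, and the exceptional output has norm at most $\kappa_g$. Once the run has left the plan or completed phase $\bar m$, the oracle returns exact subgradients. Assumption~\ref{A3} then holds, and the plan is followed with probability at least $1-2\sum_m\pi_m\ge\frac12$.

On this event, if iteration $k$ belongs to phase $m\ge1$, then phase $m-1$ has been completed, and so
\[
T_{m-1}\le\sum_{j<k}\frac1{\varsigma(j+1)^\mu}\le\frac{(k+1)^{1-\mu}}{\varsigma(1-\mu)}.
\]
In particular, $\bar m=\mathcal{O}(\log\bar k)$ phases suffice to reach iteration $\bar k$. Finally,
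\[
F(x_k)\ge2\epsilon c\varrho^{\,m+1}\ge2\epsilon c\varrho^2(\epsilon T_{m-1})^{-\nu}
\]
in phase $m\ge1$, and $F(x_k)\ge2\epsilon c\varrho$ in phase $0$. The result follows.
\end{proof}

\begin{corollary}\label{c:exact}
Suppose that $\kappa\ge\alpha$, $M\ge2\kappa_g$ and $R\ge2\sqrt\kappa$. Let $\mathcal{E}_k$ be the supremum of the left-hand side of \eqref{upper} for maxgi, over all dimensions and all instances satisfying Assumptions~\ref{A1}--\ref{A3}. Then
\[
\lim_{k\to\infty}\frac{\log\mathcal{E}_k}{\log k}=-\smax.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{t:upper} bounds the upper limit. For the lower limit, average the estimates of Theorems~\ref{t:low1} and~\ref{t:low2} with $\bar k=k$, and then let $\vartheta\uparrow\theta$ and $\nu\downarrow\chi$.
\end{proof}

\subsection{Comparison with prior bounds}

The variable metric argument of \cite{CV,TP} multiplies the classical estimates by the product over $j\le k$ of $\max[1,\max_i\xi_{i,j}/\xi_{i,j-1}]$. For \emph{maxgi}, this product is at most $\kappa^n$. With exact subgradients, the classical order is thus recovered in fixed dimension, with an exponential constant. Theorem~\ref{t:low1} shows that some dependence on $n$ is unavoidable: if $\mu<\theta$, the objective can increase at each of a number of iterations proportional to $n$. For \emph{avrgi}, the product is $\mathcal{O}(k^{\kappa-1})$, which gives no rate when $\kappa\ge2$, whereas $\savr$ is always positive.

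The exponent $\smax$ is largest for
\[
\mu_*=\frac{\theta+\chi}{1+\chi},\quad\text{where it equals}\quad\frac{\chi(1-\theta)}{1+\chi}\sim\frac4{\pi\kappa}\quad(\kappa\to\infty).
\]
Since $\chi\ge\cos(\pi\theta/2)\ge1-\theta$, we have $\mu_*\ge1/(1+\chi)>\frac12$. For $\mu<\mu_*$, we have $\smax=\mu-\theta<\savr$. In particular, for $\mu=\frac12$, $\mathcal{E}_k$ tends to zero if $\kappa<2$ and to infinity if $\kappa>2$. For the values $\mu=0.1$ and $\alpha=1.1$ used in the nonconvex experiments of \cite{GJT}, it tends to infinity for every $\kappa\ge\alpha$. Table~\ref{tab} lists some values of the exponents.

\begin{table}[htbp]
\centering
\begin{tabular}{r|cc|cc|cc}
&&&\multicolumn{2}{c|}{$\mu=\frac12$}&\multicolumn{2}{c}{best \emph{maxgi}}\\
$\kappa$&$\theta$&$\chi$&$\smax$&$\savr$&$\mu_*$&$\smax$\\\hline
1.1&0.195&0.999&$\phantom{-}0.305$&0.499&0.597&0.402\\
2&0.500&0.943&$\phantom{-}0.000$&0.471&0.743&0.243\\
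4&0.667&0.800&$-0.167$&0.400&0.815&0.148\\
100&0.936&0.198&$-0.436$&0.099&0.947&0.011
\end{tabular}
\caption{\label{tab}The exponents \eqref{exponents}. For $\mu=\frac12$, the subgradient method has exponent $\frac12$.}
\end{table}

\section{Conclusions}\label{s:concl}

We have determined the dimension-free complexity exponent of \emph{maxgi} on convex Lipschitz problems. A single bounded increase of each adaptive factor is enough to change the exponent of the subgradient method, and even its sign. The slowly varying factors of \emph{avrgi}, although not monotone, always give a polynomial rate.

Our upper and lower bounds for \emph{maxgi} match up to a factor $k^{o(1)}$, and so do not decide whether $\mathcal{E}_k$ tends to zero when $\mu=\theta$. We have not shown that $\savr$ is sharp. The exact exponents for functions whose gradient has a fixed Lipschitz constant also remain to be found.

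\appendix

\section{Proof of Lemma~\ref{l:mono}}\label{a:mono}

The Laplace transform of $K$ is $(b+z)^{-1}+A(1+hz)^{-\beta}$. Its real part at $z={\rm i}\omega$ is
\[
S(\omega)=\frac b{b^2+\omega^2}+A\,P(h\omega),
\quad\text{where}\quad
P(\omega)={\rm Re}\,(1+{\rm i}\omega)^{-\beta}\ge\frac{\cos(\pi\beta/2)}{|1+{\rm i}\omega|^{\beta}}>0.
\]
We first show that it is enough to find a function $\psi$, bounded and analytic on ${\rm Re}\,z\ge0$, such that
\begin{equation}\label{HS}
|S(\omega)-\psi({\rm i}\omega)|\le\frac{S(\omega)}{\sqrt\kappa}\qquad(\omega\in\R).
\end{equation}
Since
\[
\zeta=\int_0^1\big(1+(\kappa-1)\mathbf{1}_{\{\zeta>1+(\kappa-1)s\}}\big)\,ds
\]
and \eqref{positive} is linear in $\zeta$, we may assume that $\zeta=1$ on $(-\infty,t_*)$ and $\zeta=\kappa$ on $(t_*,\infty)$, where $t_*\in[-\infty,\infty]$. Let $u_-$ and $u_+$ be the restrictions of $u$ to these two sets. Consider the positive semidefinite form
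\[
B(u,v)=\tfrac12\langle K*u,v\rangle+\tfrac12\langle u,K*v\rangle=\frac1{2\pi}\int S\,\hat u\,\overline{\hat v}\,d\omega.
\]
Because $K$ vanishes on the negative axis, $\langle K*u_+,u_-\rangle=0$. The integral in \eqref{positive} therefore equals
\begin{equation}\label{form}
B(u_-,u_-)+2\kappa B(u_+,u_-)+\kappa B(u_+,u_+).
\end{equation}
By the Paley--Wiener theorem, $\psi({\rm i}\omega)\hat u_+(\omega)$ is the Fourier transform of a function supported in $[t_*,\infty)$, which is orthogonal to $u_-$. We may thus replace $S$ by $S-\psi$ in $B(u_+,u_-)$. The Cauchy--Schwarz inequality and \eqref{HS} give
\[
\kappa B(u_+,u_-)^2\le B(u_+,u_+)B(u_-,u_-),
\]
and \eqref{form} is nonnegative.

To construct $\psi$, choose $\epsilon>0$ with $\rho+\pi\epsilon<1/\sqrt\kappa$, and let
\[
\Lambda(z)=\Big(\frac{1+(1-\rho)^{1/\epsilon}z}{1+z}\Big)^{\epsilon},\qquad
\psi(z)=A(1+\rho)\,\frac{a+z}{b+z}\,\Lambda(\sqrt h\,z)\,(1+hz)^{-\beta}.
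\]
We have $\Lambda(0)=1$ and $\Lambda(\infty)=1-\rho$. On the imaginary axis, $1-\rho\le|\Lambda|\le1$ and $|\arg\Lambda|\le\pi\epsilon/2$. By \eqref{abA},
\[
S(\omega)=A\,\frac{a^2+\omega^2}{b^2+\omega^2}\,P(h\omega)+\frac{b\,(1-P(h\omega))}{b^2+\omega^2}.
\]
The function $P$ is smooth and even with $P(0)=1$. Together with its lower bound, this gives $0\le1-P(\omega)\le C\omega^2P(\omega)$ for all $\omega$. The second term above is thus $\mathcal{O}(h^2)$ times the first, uniformly in $\omega$. Consequently,
\[
\frac{\psi({\rm i}\omega)}{S(\omega)}=\big(1+\mathcal{O}(h^2)\big)\,Q_1(\omega)\,\Lambda({\rm i}\sqrt h\,\omega)\,Q_2(h\omega),
\]
where
\[
Q_1(\omega)=(1+\rho)\frac{b-{\rm i}\omega}{a-{\rm i}\omega}=1-\rho\,\frac{a+{\rm i}\omega}{a-{\rm i}\omega},
\qquad
Q_2(\omega)=1-{\rm i}\tan(\beta\arctan\omega).
\]
All factors are bounded. We distinguish three ranges, in which $o(1)$ is uniform as $h\to0$.
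\begin{itemize}
\item If $|\omega|\le h^{-1/4}$, then $\psi/S=Q_1(\omega)+o(1)$, and $|Q_1-1|=\rho$.
\item If $h^{-1/4}\le|\omega|\le h^{-3/4}$, then $\psi/S=(1+\rho)\Lambda({\rm i}\sqrt h\,\omega)+o(1)$. The leading term lies within $\pi\epsilon$ of the interval $[1-\rho^2,1+\rho]$, and so within $\rho+\pi\epsilon$ of $1$.
\item If $|\omega|\ge h^{-3/4}$, then $\psi/S=(1-\rho^2)Q_2(h\omega)+o(1)$. Since $\tan^2(\pi\beta/2)=\rho^2/(1-\rho^2)$, we have $|(1-\rho^2)Q_2-1|^2\le\rho^4+\rho^2(1-\rho^2)=\rho^2$.
\end{itemize}
Hence \eqref{HS} holds for all sufficiently small $h$.\qed

\section{Proof of Lemma~\ref{l:slow}}\label{a:slow}

Let $y,Y\in H^1(\R)$ solve $y+hy'=u$ and $Y'+bY=y$. Taking Fourier transforms shows that $K*u=(1-hb)Y+(A+h)y$. We substitute these expressions and integrate by parts the terms $h\zeta y'Y$ and $h\zeta y'y$. This gives
\begin{equation}\label{slow1}
\int\zeta u\,(K*u)\ge\int\zeta y\,(Y+Ay)-Ch\int(Y^2+Y'^2),
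\end{equation}
where $C$ depends only on $A$, $b$, $\kappa$ and $\ell$. By \eqref{abA},
\[
y\,(Y+Ay)=A\Big(Y'^2+2a\,\frac{1+\rho^2}{1-\rho^2}\,YY'+a^2Y^2\Big).
\]
Since $\int YY'=0$, we may replace $\zeta$ by $\zeta-2\kappa/(1+\kappa)$ in front of the middle term. The magnitude of this function is at most $\zeta(\kappa-1)/(\kappa+1)$. Using $2a|YY'|\le Y'^2+a^2Y^2$, we obtain
\[
\int\zeta y\,(Y+Ay)\ge A\Big(1-\frac{\kappa-1}{\kappa+1}\cdot\frac{1+\rho^2}{1-\rho^2}\Big)\int\zeta\,(Y'^2+a^2Y^2).
\]
The factor in parentheses is positive because $\kappa\rho^2<1$. The right-hand side of \eqref{slow1} is therefore nonnegative for small $h$.\qed

\section{Proof of Lemma~\ref{l:profile}}\label{a:profile}

Let $d=\vartheta/2$, so that $0<d<\frac12$ and $\sqrt\kappa\cos(\pi d)>1$. Let $N\ge2$, $b_t=t^{d-1}$ for $1\le t\le Nm$, and $b_t=0$ for $t>Nm$. For a small $\epsilon>0$, define
\[
a_0=\kappa,\qquad a_t=\epsilon\kappa\,b_t,\qquad a_{-t}=-\epsilon\sqrt\kappa\,b_t\qquad(t\ge1).
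\]
Since $\sum_tt^{2d-2}$ converges, $\sum_{t\ne0}a_t^2\le1$ when $\epsilon$ is small. For $1\le l\le m$, let
\[
r_l=\sum_{t\ge1}b_tb_{t+l},\qquad s_l=\sum_{t=1}^{l-1}b_tb_{l-t}.
\]
Splitting the sums in \eqref{corr} according to the signs of the two indices gives
\begin{align}
-\sum_ta_tv_{t-l}&=\kappa\Big[\epsilon(\sqrt\kappa-1)\,b_l+\epsilon^2\big(\sqrt\kappa\,s_l-2r_l\big)\Big],\label{past}\\
\sum_ta_tv_{t+l}&=\sqrt\kappa\Big[\epsilon(\sqrt\kappa-1)\,b_l+\epsilon^2\big(2\sqrt\kappa\,r_l-s_l\big)\Big].\label{future}
\end{align}
The truncation of $b$ does not affect $s_l$. Let $\bar r_l$ be the value of $r_l$ without truncation. Both $s_l$ and $\bar r_l$ are, after scaling, Riemann sums of piecewise monotone integrable functions. As $l\to\infty$,
\begin{align*}
l^{1-\vartheta}s_l&\to\int_0^1\big(x(1-x)\big)^{d-1}dx=\frac{\Gamma(d)^2}{\Gamma(2d)},\\
l^{1-\vartheta}\bar r_l&\to\int_0^\infty\big(x(1+x)\big)^{d-1}dx=\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}.
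\end{align*}
By the reflection formula, $s_l/\bar r_l\to\sin(2\pi d)/\sin(\pi d)=2\cos(\pi d)$. This limit lies strictly between $2/\sqrt\kappa$ and $2\sqrt\kappa$. Hence there are $c_0>0$ and $l_0$, independent of $m$, such that
\[
\sqrt\kappa\,s_l-2\bar r_l\ge2c_0\,l^{\vartheta-1}
\quad\text{and}\quad
2\sqrt\kappa\,\bar r_l-s_l\ge2c_0\,l^{\vartheta-1}\qquad(l>l_0).
\]
Moreover, for $l\le m$,
\[
0\le\bar r_l-r_l\le\sum_{t>(N-1)m}t^{\vartheta-2}\le\frac{(N-1)^{\vartheta-1}}{1-\vartheta}\,l^{\vartheta-1}.
\]
We can thus fix $N$, independently of $m$, so that both coefficients of $\epsilon^2$ inside the brackets of \eqref{past} and \eqref{future} are at least $c_0\,l^{\vartheta-1}$ for $l_0<l\le m$. For $l\le l_0$, these coefficients are bounded independently of $m$, and the positive terms of first order dominate once $\epsilon$ is small. Finally, $\sum_ta_tv_t\ge\kappa$. This proves \eqref{corr} for some $c>0$ independent of $m$.\qed

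\section{Proof of Lemma~\ref{l:spiral}}\label{a:spiral}

For a small $\delta>0$, let $U=e^{\sqrt\kappa\,\delta}$, $V=e^{-\delta}$, $q=\sqrt{UV}>1$ and $r=\sqrt{V/U}<1$. We first work in $\ell^2(\Z)$, with $y_{i,m}=q^mr^{|i-m|}$. The $i$-th component of $W_m(y_m-y_{m+1})$ is $\kappa(1-V)y_{i,m}$ for $i\le m$ and $-(U-1)y_{i,m}$ for $i>m$. Summing geometric series gives $(y_m-y_{m+1})^TW_my_{m+l}=q^{2m}J(l)$, where
\[
J(l)=\begin{cases}V^l\big(c_1-l(U-1)\big)&(l\ge0),\\[2pt] U^l\big(c_1-l\kappa(1-V)\big)&(l\le0),\end{cases}
\qquad c_1=\frac{\kappa(1-V)-(U-1)r^2}{1-r^2}.
\]
The second formula is also valid for $l=1$, because $(U-V)c_1=U\kappa(1-V)-V(U-1)$. As $\delta\to0$, $c_1$ tends to $(\kappa-\sqrt\kappa)/(\sqrt\kappa+1)>0$. For small $\delta$, we therefore have
\[
\varrho:=\frac{J(1)}{c_1}=V\Big(1-\frac{U-1}{c_1}\Big)=U\Big(1-\frac{\kappa(1-V)}{c_1}\Big)\in(0,1).
\]
Bernoulli's inequality $1-lz\le(1-z)^l$, valid for $z<1$ and all $l\in\Z$, now shows that $J(l)\le c_1\varrho^{\,l}$, with equality for $l=0$ and $l=1$. Furthermore, as $\delta\to0$,
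\[
\frac{\log(1/\varrho)}\delta\to\frac{2\sqrt\kappa}{\sqrt\kappa-1}
\quad\text{and}\quad
\frac{\log(q^2/\varrho)}\delta\to\frac{\kappa+1}{\sqrt\kappa-1}.
\]
The ratio of these limits is $\chi<\nu$, so that $\varrho\ge(q^2/\varrho)^{-\nu}$ for small $\delta$.

It remains to reduce the dimension. The restrictions of $y_0,\dots,y_{\bar m+1}$ to $\{i\le0\}$ are positive multiples of one vector, and so are their restrictions to $\{i\ge\bar m+1\}$. For $0\le m\le\bar m$, $W_m$ equals $\kappa$ on the first set and $1$ on the second. We may thus replace each of the two restrictions by a single component equal to its norm, without changing any of the inner products above. Dividing all vectors by $\|y_0\|$, which does not depend on $\bar m$, gives the result with $c=c_1/\|y_0\|^2$.\qed

\end{document}
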